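\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Degrees of Freedom of the $K$-User Line-of-Sight Y-Channel with a Uniform Linear Array}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Y-channel with $K$ users is studied for a relay with a uniform linear array of $N$ antennas. Every user has a private message for every other user, and the channel is constant and known to all nodes. Under line-of-sight propagation, and for almost all user directions, the sum degrees of freedom (DoF) are shown to be
\[
\frac{2NK(K-1)}{K(K-1)+N(N-1)}
\]
if $N<K$, and $K$ otherwise. More generally, suppose that each user reaches the array over $L$ paths which it can separate, and that $N=\beta L$ for an integer $\beta<K$. Then the formula holds for almost all path directions, with $\beta(\beta-1)$ in place of $N(N-1)$. This value is the upper bound of Liu and Tao, whose scheme for generic channels meets it for $\beta\leq2$ and $\beta\geq K-2$. The new scheme uses lattice signals which carry polynomials in the channel parameters. A substitution in these polynomials moves the users virtually, and the signals of two users align whenever their virtual directions meet. Channels with independent entries are not covered by the scheme.
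\end{abstract}

\section{Introduction}
Since Shannon's work on the two-way channel \cite{Shannon}, it has been known that the two directions of a conversation can share one communication resource. This remains true when a relay lies between the two users. If their lattice codewords are aligned, the relay can decode and broadcast the sum, and each user subtracts its own part \cite{Wilson}. The Y-channel \cite{LeeLimChun} asks how much of this gain survives with more users, each of which has a private message for each of the others.

For three users and single antennas, Chaaban and Sezgin combined bi-directional, cyclic, and uni-directional strategies to approximate the capacity region within a constant gap \cite{ChaabanSezgin,ChaabanSezginJ}. They regarded this as a step towards larger networks. Adding users alone does not increase the sum degrees of freedom (DoF), which stay at two \cite{ChaabanSezginAvestimehr}. A larger network therefore needs a relay with several antennas, and the basic question is how many DoF $N$ relay antennas provide to $K$ users.

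This question was answered for three users in \cite{LeeLimChun,ChaabanOchsSezgin}, and for four users, in the spatially normalized sense, in \cite{Wang}. Schemes for more users were given in \cite{LeeLeeLee,WangYuan}. Liu and Tao \cite{LiuTaoICC,LiuTao} derived an upper bound for generic channels with $M$ antennas per user. If $N=\beta M$ for an integer $\beta<K$, their bound is
\begin{align}
\label{Eq:Main}
\frac{2NK(K-1)}{K(K-1)+\beta(\beta-1)}.
\end{align}
They achieved their bound for $N/M\leq2+\frac{4}{K(K-1)}$ and for $N/M\geq K-2$. This leaves out $3\leq\beta\leq K-3$, which is most of the range when $K$ is large. The difficulty is that the signal spaces of two users do not intersect at the relay, while all $\binom K2$ pairs have to be aligned at once.

In this paper, we achieve \eqref{Eq:Main} for all $K$ and all integers $\beta<K$ in the geometric model of a uniform linear array \cite[Ch.~7]{TseViswanath}. Each user has $L$ separable paths, $L$ takes the role of $M$, and the result holds for almost all path directions. Under line-of-sight propagation we have $L=1$, so the sum DoF are determined for all numbers of users and antennas. In that case we also show that aligning the pairs by beamforming cannot reach the optimum if $N\geq2$ and $K\geq N^2$, regardless of the number of channel uses. We do not settle the problem for channels with independent entries, and our result is a DoF characterization rather than a constant-gap one.

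The scheme builds on several known ideas. Signaling along monomials in the channel gains is due to \cite{CadambeJafar,Motahari}, and decoding all the coefficients of the received polynomial is due to \cite{NiesenWhiting}. Coding across suitably related channel states is the principle of ergodic alignment \cite{Nazer}. Our channel is constant, and we create the states by substitutions in the polynomials. We then choose the states so that the users move along curves which cross each other. Interpolation at the crossings of lines goes back to \cite{ChungYao}, and partial fractions were used for alignment in \cite{JiaSunJafar}. The main step here is an interpolation lemma for polynomials whose degree in one variable is limited by the number of antennas.

Section \ref{Sec:Model} introduces the model. Following the approach of \cite{ChaabanSezgin}, we first treat a noiseless channel, starting with a toy example, in Section \ref{Sec:PYC}. The scheme is transferred to the Gaussian channel in Section \ref{Sec:GYC}. Section \ref{Sec:Bound} contains the upper bound and the main result, and Section \ref{Sec:Conclusion} concludes.

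\section{System Model}
\label{Sec:Model}
The Gaussian Y-channel (GYC) has users $U_1,\dots,U_K$, $K\geq2$, with $M$ antennas each, and a relay with $N$ antennas. All nodes are full-duplex. For $j\neq k$, $U_j$ has a message $W_{jk}$ of rate $R_{jk}$ for $U_k$. The messages are independent and uniformly distributed. At time $i$, the relay and $U_k$ receive
\begin{align*}
\vec y_r(i)&=\sum_{k=1}^K\vec H_k\vec x_k(i)+\vec z_r(i),\\
\vec y_k(i)&=\vec H_k^T\vec x_r(i)+\vec z_k(i),
\end{align*}
where all noise components are independent and $\mathcal{CN}(0,1)$. Every node has an average power constraint $P$. The channel matrices are constant and known to all nodes.

The relay antennas form a uniform linear array. A path with spatial frequency $\theta\in(-\pi,\pi)$, which we call its direction, has the response
\begin{align*}
\vec a(\theta)=(1,e^{\imath\theta},\dots,e^{\imath(N-1)\theta})^T,\qquad \imath=\sqrt{-1}.
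\end{align*}
Each user has $L\leq\min\{M,N\}$ paths, so that
\begin{align}
\label{Eq:H}
\vec H_k=\sum_{\ell=1}^L\vec a(\theta_{k\ell})\vec b_{k\ell}^T.
\end{align}
The vectors $\vec b_{k1},\dots,\vec b_{kL}\in\mathbb C^M$ contain the path gains and the responses of the antennas of $U_k$. We only assume that they are linearly independent, i.e., that $U_k$ can separate its paths. Line-of-sight propagation is the case $L=1$.

The relay signal $\vec x_r(i)$ is a function of the past observations of the relay. The signal $\vec x_k(i)$ is a function of the messages and the past observations of $U_k$. After $n$ channel uses, each user decodes from its observations and its own messages. The sum capacity $C_\Sigma(P)$ is the supremum of $\sum R_{jk}$ over the rate tuples achievable with vanishing error probability. The sum DoF are $d_\Sigma=\lim_{P\to\infty}C_\Sigma(P)/\log P$, when the limit exists. `Almost all directions' refers to the Lebesgue measure on $(-\pi,\pi)^{KL}$.

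\section{A Scheme for a Polynomial Y-Channel}
\label{Sec:PYC}
In this section and the next, $N=\beta L$ with $1\leq\beta\leq K-1$, and the directions are distinct. We first express the channel in terms of polynomials.

Let $\xi=\tan(\theta/2)$ and $\vec v_N(\xi)=(1,\xi,\dots,\xi^{N-1})^T$. We have $e^{\imath\theta}=(1+\imath\xi)/(1-\imath\xi)$, and the polynomials $(1+\imath\xi)^a(1-\imath\xi)^{N-1-a}$, $0\leq a<N$, are linearly independent. Hence
\begin{align*}
\vec a(\theta)=(1-\imath\xi)^{1-N}\,\boldsymbol\Gamma\,\vec v_N(\xi)
\end{align*}
for a fixed invertible matrix $\boldsymbol\Gamma$. Put $\xi_{k\ell}=\tan(\theta_{k\ell}/2)$ and
\begin{align*}
A_k(z)=\prod_{\ell=1}^L(z-\xi_{k\ell})=z^L+\sum_{a=0}^{L-1}c_{ka}z^a.
\end{align*}
For a monic polynomial $A$ of degree $L$, let $\vec G(A)$ be the $L\times N$ matrix which maps the coefficients of a polynomial $F$ of degree less than $N$ to those of $F\bmod A$. Its entries are integer polynomials of degree at most $N$ in the coefficients of $A$. Since $F$ and $F\bmod A_k$ agree at the roots of $A_k$, we have $\vec v_N(\xi_{k\ell})=\vec G(A_k)^T\vec v_L(\xi_{k\ell})$. Thus \eqref{Eq:H} becomes
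\begin{align}
\label{Eq:Factor}
\vec H_k=\boldsymbol\Gamma\,\vec G(A_k)^T\vec B_k,
\end{align}
where $\vec B_k$ is an $L\times M$ matrix of rank $L$.

The polynomial Y-channel (PYC) is the following noiseless version of \eqref{Eq:Factor}. The $KL$ coefficients $\vec c=(c_{ka})$ are indeterminates, and the symbols belong to the field $\F=\mathbb Q(\vec c)$. For each time slot, we may choose rational \emph{offsets} $\delta_1,\dots,\delta_K$ in advance.
\begin{itemize}
\item In the downlink, the relay sends the coefficients of a polynomial $F\in\F[z]$ of degree less than $N$, and $U_k$ receives $F\bmod(A_k-\delta_k)$.
\item In the uplink, $U_k$ sends $\vec x_k\in\F^L$, and the relay receives $\sum_k\vec G(A_k-\delta_k)^T\vec x_k$.
\end{itemize}
For $L=1$, $U_k$ receives $F(\xi_k+\delta_k)$, so the offset changes the direction of the user. Section \ref{Sec:GYC} shows that the constant GYC can provide these offsets with no loss in DoF.

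\subsection{PYC: A Toy Example}
Let $K=6$, $N=3$, and $L=1$. This is the smallest case with $3\leq\beta\leq K-3$, and \eqref{Eq:Main} equals $5$. We use six downlink slots to deliver one common symbol to each of the $15$ pairs.

In slot $t\in\{0,\dots,5\}$, choose $\delta_k=kt$. Then $U_k$ moves along the line $z=g_k(t)=\xi_k+kt$ of the $(z,t)$-plane. The relay picks a polynomial $F(z,t)$ of total degree at most $5$ and of degree at most $2$ in $z$, and sends $F(\cdot,t)$ in slot $t$. User $U_k$ obtains six values of $F(g_k(t),t)$, whose degree is at most $5$. It therefore knows $F$ on its whole line. In particular, both $U_j$ and $U_k$ know the value of $F$ at the crossing of their lines.

The polynomial $F$ has $6+5+4=15$ coefficients. To see that its values at the $15$ crossings can be prescribed freely, suppose that they all vanish. Line $k$ contains five distinct crossings, so on this line $F$ equals $\gamma_k\prod_{j\neq k}(z-g_j)$ for some $\gamma_k\in\F$. Lagrange interpolation in $z$ gives
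\begin{align*}
\frac{F}{\prod_k(z-g_k)}=\sum_k\frac{\gamma_k}{z-g_k}=\sum_{b\geq0}z^{-b-1}\sum_k\gamma_kg_k^b.
\end{align*}
The left side is $O(z^{-4})$. Hence $\sum_k\gamma_kg_k(t)^b=0$ for $b=0,1,2$, which means that
\begin{align*}
\sum_k\gamma_k\,(1,\ k,\ k^2,\ \xi_k,\ k\xi_k,\ \xi_k^2)=0.
\end{align*}
At $\xi_k=k^3$, the determinant of this system is a generalized Vandermonde determinant with distinct positive nodes. It is therefore a non-zero element of $\F$, and so $F=0$.

Transposing this linear scheme lets the relay compute, in six uplink slots, the sum of the two symbols of each pair. It returns these sums in the downlink. Thus $30$ symbols are exchanged in six slots, as required.

\subsection{The General Scheme}
In general, we use
\begin{align*}
\tau=K(K-1)+\beta(\beta-1)
\end{align*}
slots to deliver $2N$ common symbols to each pair.

\subsubsection{Trajectories}
Let $\epsilon$ be a non-zero integer, and let $q_1,\dots,q_K\in\mathbb Z[t]$ be monic polynomials of degree $\beta$, no two of which have a common root. They will be chosen in Lemma \ref{Lemma:Interpolation}. The trajectory of $U_k$ is the curve $p_k=0$, where
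\begin{align*}
p_k(z,t)=q_k(t)A_k(z)-\epsilon.
\end{align*}
We need the following four facts. The degree of a rational function is that of its numerator minus that of its denominator.

\emph{(a)} In the ring $\mathcal O_k=\F[z,t]/(p_k)$, the element $q_k$ has the inverse $A_k/\epsilon$. Thus
\begin{align*}
\mathcal O_k=\F[t,1/q_k][z]/(A_k-\epsilon/q_k).
\end{align*}
Every element has a unique representative of degree less than $L$ in $z$ with coefficients in $\F[t,1/q_k]$.

\emph{(b)} Let $\mathcal B\subset\F(t)$ be the ring of rational functions of degree at most $0$. The polynomials $p_k/q_k=A_k-\epsilon/q_k$ are monic elements of $\mathcal B[z]$. For $j\neq k$, the resultant of $p_j/q_j$ and $p_k/q_k$ takes the value $\mathrm{Res}(A_j,A_k)\neq0$ at $t=\infty$, and so it is a unit of $\mathcal B$. Hence $p_j/q_j$ is invertible modulo $p_k/q_k$ in $\mathcal B[z]$.

\emph{(c)} By (b), $p_j$ and $p_k$ are coprime in $\F(t)[z]$. A factor of $p_k$ which depends on $t$ alone divides $q_k$, and hence divides $\epsilon$. Thus $p_j$ and $p_k$ are coprime in $\F[z,t]$. Both have bidegree $(L,\beta)$. By B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$ \cite[Ch.~4]{Shafarevich}, two such curves meet in $2L\beta$ points counted with multiplicity. Therefore
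\begin{align}
\label{Eq:Bezout}
\dim_\F\mathcal O_{jk}\leq2N,\qquad \mathcal O_{jk}=\F[z,t]/(p_j,p_k).
\end{align}

\emph{(d)} For distinct $j,k,l$, the polynomials $p_j,p_k,p_l$ have no common zero over the algebraic closure of $\F$. Indeed, a common zero $(z_0,t_0)$ of $p_j$ and $p_k$ is algebraic over the field generated by the coefficients of $A_j$ and $A_k$. If $q_l(t_0)=0$, then $p_l(z_0,t_0)=-\epsilon$. Otherwise, $p_l(z_0,t_0)$ is a non-constant polynomial in the indeterminate $c_{l0}$. By the Nullstellensatz, $p_j$ and $p_l$ therefore generate the unit ideal of $\mathcal O_k$.

\subsubsection{Encoding at the relay}
The relay uses the space
\begin{align*}
\mathcal F=\{F\in\F[z,t]:\deg_zF<N,\ \deg_tF<K(K-1)\},
\end{align*}
whose dimension is $2N\binom K2$. The common message of $U_j$ and $U_k$ is the class of $F$ in $\mathcal O_{jk}$. It plays the role of the values of $F$ at the crossings of the two trajectories. The next lemma shows that all these messages can be chosen freely.

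\begin{lemma}
\label{Lemma:Interpolation}
The integer $\epsilon$ and the polynomials $q_k$ can be chosen such that the reduction map $\mathcal F\to\bigoplus_{j<k}\mathcal O_{jk}$ is bijective and every $\mathcal O_{jk}$ has dimension $2N$.
\end{lemma}

\begin{proof}
By \eqref{Eq:Bezout} and the dimension of $\mathcal F$, it suffices to prove injectivity. Put $r=K-\beta\geq1$, and suppose that $F\in\mathcal F$ lies in every ideal $(p_j,p_k)$.

\emph{Step 1: Partial fractions.} Over $\F(t)$, write
\begin{align}
\label{Eq:PF}
\frac{F}{p_1\cdots p_K}=\sum_{k=1}^K\frac{\gamma_k}{p_k},\qquad\deg_z\gamma_k<L,
\end{align}
where $\gamma_k\equiv F/\prod_{j\neq k}p_j$ modulo $p_k$. In $\mathcal O_k$, $F$ is divisible by each $p_j$ with $j\neq k$. By (d), it is divisible by their product. By (a), the coefficients of $\gamma_k$ then lie in $\F[t,1/q_k]$. By (b), their degrees are less than
\begin{align}
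\label{Eq:Degree}
K(K-1)-(K-1)\beta=(K-1)r.
\end{align}

\emph{Step 2: Expansion in $1/z$.} The left side of \eqref{Eq:PF} is $O(z^{-rL-1})$, since $\deg_zF<\beta L$. On the right side,
\begin{align*}
\frac{\gamma_k}{p_k}=\sum_{b\geq0}\frac{\epsilon^b\gamma_k}{q_k^{b+1}A_k^{b+1}},
\end{align*}
and the terms with $b\geq r$ are also $O(z^{-rL-1})$. Thus
\begin{align}
\label{Eq:Tail}
\sum_{k=1}^K\sum_{b=0}^{r-1}\frac{\epsilon^b\gamma_k}{q_k^{b+1}A_k^{b+1}}=O(z^{-rL-1}).
\end{align}
Fix $k$. The series $z^a/A_k^{b+1}$ with $0\leq a<L$ and $0\leq b<r$ have the leading terms $z^{-1},\dots,z^{-rL}$. Hence they form an $\F$-basis of $z^{-1}\F[[z^{-1}]]$ modulo $z^{-rL-1}$. Express \eqref{Eq:Tail} in this basis. By Step 1, the coordinates of the summands with index $j\neq k$ have no poles at the roots of $q_k$. The same must then hold for the summand with index $k$. Its coordinates for $b=r-1$ are the coefficients of $\epsilon^{r-1}\gamma_k/q_k^r$, which have no other finite poles. Therefore $\phi_k=\gamma_k/q_k^r$ is a polynomial, and by \eqref{Eq:Degree},
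\begin{align}
\label{Eq:Phi}
\deg_z\phi_k<L,\qquad\deg_t\phi_k<r(r-1).
\end{align}
If $r=1$, this already gives $F=0$. If $r\geq2$, we rewrite \eqref{Eq:Tail} as
\begin{align}
\label{Eq:System}
\sum_{k=1}^K\sum_{b=0}^{r-1}\frac{\epsilon^bq_k^{r-1-b}\phi_k}{A_k^{b+1}}=O(z^{-rL-1}).
\end{align}
This is a finite homogeneous linear system in the coefficients of the $\phi_k$. The entries of its matrix are polynomials over $\F$ in $\epsilon$ and the coefficients of the $q_k$.

\emph{Step 3: Choice of the parameters.} It suffices to show that this matrix has full column rank for one value of the parameters, which need not be admissible. Then one of its maximal minors is a non-zero polynomial in the parameters. We can choose integer parameters at which this minor, $\epsilon$, and all the resultants $\mathrm{Res}(q_j,q_k)$ are non-zero. For this choice, all the $\phi_k$ vanish, and so does $F$.

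Take $\epsilon=0$ and $q_k=\prod_{m\in I_k}(t-m)$, where $I_k$ consists of the $\beta$ cyclically consecutive elements of $\{1,\dots,K\}$ starting at $k$. Let the $\phi_k$ satisfy \eqref{Eq:Phi} and \eqref{Eq:System}, and put
\begin{align*}
\Psi=\sum_{k=1}^Kq_k^{r-1}\phi_k\prod_{j\neq k}A_j.
\end{align*}
By \eqref{Eq:System}, $\deg_z\Psi<KL-rL=N$. By \eqref{Eq:Phi},
\begin{align*}
\deg_t\Psi<\beta(r-1)+r(r-1)=K(r-1).
\end{align*}
Fix $m\in\{1,\dots,K\}$, and reduce modulo $(t-m)^{r-1}$. The $\beta$ summands of $\Psi$ with $m\in I_k$ vanish. Each remaining summand is divisible by $\prod_{k:m\in I_k}A_k$, which is monic of degree $N$ in $z$. Since $\deg_z\Psi<N$, we get $\Psi\equiv0$.

Thus $\Psi$ is divisible by $\prod_{m=1}^K(t-m)^{r-1}$. This polynomial has degree $K(r-1)$, so $\Psi=0$. Finally, reducing $\Psi$ modulo $A_k$ over $\F(t)$ gives $\phi_k=0$, because the $A_j$ are pairwise coprime and $\deg_z\phi_k<L$.
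\end{proof}

Choose distinct integers $t_1,\dots,t_\tau$ which are not roots of any $q_k$. In slot $i$, the offsets are $\delta_k=\epsilon/q_k(t_i)$. The relay finds the polynomial $F\in\mathcal F$ which carries the common messages, and sends $F(\cdot,t_i)$ in slot $i$.

\subsubsection{Decoding at $U_k$}
Expand $F=\sum_{b=0}^{\beta-1}F_{kb}A_k^b$ with $\deg_zF_{kb}<L$, and define
\begin{align*}
f_k=\sum_{b=0}^{\beta-1}\epsilon^bq_k^{\beta-1-b}F_{kb}.
\end{align*}
In slot $i$, $U_k$ receives $f_k(\cdot,t_i)/q_k(t_i)^{\beta-1}$. Since
\begin{align*}
\deg_tf_k<K(K-1)+\beta(\beta-1)=\tau,
\end{align*}
it recovers $f_k$ by interpolation. In $\mathcal O_k$, we have $F=(A_k/\epsilon)^{\beta-1}f_k$. Hence $U_k$ knows the class of $F$ in $\mathcal O_k$, and thus its class in $\mathcal O_{jk}$ for every $j\neq k$.

All these operations are linear over $\F$. Fix a basis of each $\mathcal O_{jk}$. Let $\vec S_k$ be the matrix which selects, from the $\binom K2$ blocks of length $2N$, the blocks of the pairs containing $k$. Let $\vec G_k$ be the block-diagonal matrix with the blocks $\vec G(A_k-\epsilon/q_k(t_i))$, $i=1,\dots,\tau$. We have proved the following.

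\begin{lemma}
\label{Lemma:PYC}
There are matrices $\vec E,\vec D_1,\dots,\vec D_K$ over $\F$ such that $\vec D_k\vec G_k\vec E=\vec S_k$ for all $k$.
\end{lemma}

\section{The GYC: An Achievable Scheme}
\label{Sec:GYC}
We now run this scheme on the GYC. Denote the actual real value of $\vec c$ by $\vec c^*$, and put $m=KL$. In this section, the constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on everything except $P$ and the prime $p$ introduced below.

The nodes remove $\boldsymbol\Gamma$ and $\vec B_k$ from \eqref{Eq:Factor} by fixed linear filters. This changes the powers and the noise variances by constant factors only. The remaining matrices $\vec G(A_k)$ are real. Hence the real and imaginary parts of each channel use give two uses of a real channel, and we run one copy of the scheme on each.

\subsection{Lattice Signals}
We use the following consequence of the theorem of Kleinbock and Margulis on non-degenerate manifolds \cite[Theorem~A]{KleinbockMargulis}, applied to the vector of non-constant monomials. It is used in the same way in \cite{Motahari,NiesenWhiting}.

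\begin{lemma}[\cite{KleinbockMargulis}]
\label{Lemma:KM}
For almost every $\vec c^*\in\mathbb R^m$ and every integer $T\geq2$, there is a $\kappa>0$ with the following property. If $f\in\mathbb Z[\vec c]$ is non-zero, has degree less than $T$ in each variable, and has coefficients of absolute value at most $Q$, then $|f(\vec c^*)|\geq\kappa Q^{-T^m}$.
\end{lemma}

The map from the directions to $\vec c^*$ is a local diffeomorphism wherever the directions are distinct. Thus the conclusion of Lemma \ref{Lemma:KM} holds for almost all directions, and we assume it from now on.

Fix a large $T$. For large $P$, choose a prime $p$ such that
\begin{align}
\label{Eq:Prime}
\tfrac12P^{1/(2T^m+4)}\leq p\leq P^{1/(2T^m+4)}.
\end{align}
Let $\mathcal R=\mathrm{GF}(p)[\vec c]$, and let $\mathcal R_s$ be the set of its elements of degree less than $s$ in each variable.

\begin{lemma}
\label{Lemma:Emulation}
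Fix rational offsets $\delta_1,\dots,\delta_K$. One use of the real Gaussian channel realizes one slot of the PYC with these offsets, with inputs from $\mathcal R_{T-N}$ and arithmetic in $\mathcal R$. This holds in the uplink and in the downlink, with an error probability that tends to zero as $P\to\infty$.
\end{lemma}

\begin{proof}
Suppose first that the offsets are zero. Represent each input by an integer polynomial $f$ with coefficients in $\{0,\dots,p-1\}$, and transmit $\lambda f(\vec c^*)$. A scaling factor $\lambda=\Theta(\sqrt P/p)$, common to all nodes, meets the power constraints.

Each received component equals $\lambda g(\vec c^*)$ plus noise, where $g$ is the corresponding output of the PYC, computed in $\mathbb Z[\vec c]$. The polynomial $g$ has degree less than $T$ in each variable, and its coefficients are $O(p)$. By Lemma \ref{Lemma:KM} and \eqref{Eq:Prime}, the points belonging to two such polynomials are at distance
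\begin{align*}
\Omega\big(\sqrt P\,p^{-T^m-1}\big)=\Omega(p).
\end{align*}
A nearest-point decoder therefore finds $g$ with probability tending to one. It then reduces $g$ modulo $p$.

Now consider general offsets. For large $p$, their denominators are invertible modulo $p$. The substitution
\begin{align*}
\sigma:\ c_{k0}\mapsto c_{k0}-\delta_k,\qquad k=1,\dots,K,
\end{align*}
is a ring automorphism of $\mathcal R$. It preserves every $\mathcal R_s$, and it maps $\vec G(A_k)$ to $\vec G(A_k-\delta_k)$. Let each transmitter apply $\sigma^{-1}$ to its input, and let each receiver apply $\sigma$ to the polynomials it has decoded. Then
\begin{align*}
\sigma\big(\vec G(A_k)\,\sigma^{-1}(\vec x)\big)=\vec G(A_k-\delta_k)\,\vec x,
\end{align*}
and the same holds for the transposed matrices and their sum over $k$.
\end{proof}

By clearing denominators in Lemma \ref{Lemma:PYC}, we may assume that $\vec E$ and the $\vec D_k$ have entries in $\mathbb Z[\vec c]$ and satisfy
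\begin{align}
\label{Eq:Identity}
\vec D_k\vec G_k\vec E=\Delta\,\vec S_k,\qquad0\neq\Delta\in\mathbb Z[\vec c].
\end{align}
Let $e$ bound the degrees of these entries; it does not depend on $T$. For large $p$, \eqref{Eq:Identity} also holds in $\mathcal R$, with $\Delta\neq0$. Since $\mathcal R$ is an integral domain, a factor $\Delta$ can be cancelled.

\subsection{Uplink}
The uplink scheme is the transpose of the downlink scheme, as in the reciprocity of linear networks \cite{Raja}. In each block of $\tau$ slots, $U_k$ has a vector $\vec w_{kj}\in(\mathcal R_{T-N-e})^{2N}$ for each $U_j$, $j\neq k$. It stacks these vectors into $\vec w_k$ and sends $\vec D_k^T\vec w_k$, whose entries lie in $\mathcal R_{T-N}$. The relay applies $\vec E^T$ to its observation. By \eqref{Eq:Identity}, it obtains
\begin{align*}
\vec E^T\sum_k\vec G_k^T\vec D_k^T\vec w_k=\Delta\vec s,\qquad\vec s=\sum_k\vec S_k^T\vec w_k.
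\end{align*}
The block of $\vec s$ belonging to the pair $\{j,k\}$ is $\vec w_{jk}+\vec w_{kj}$. Thus all pairs are aligned, and the relay recovers all the sums. If the result is not of this form because of a detection error, the relay uses $\vec s=\vec 0$.

\subsection{Downlink}
During the next block, the relay sends $\vec E\vec s$. User $U_k$ applies $\vec D_k$ and obtains $\Delta\vec S_k\vec s$. It cancels $\Delta$ and subtracts its own vectors, which leaves $\vec w_{jk}$ for all $j\neq k$.

Counting both real copies, each message conveys one symbol from an alphabet $\mathcal W$ per $\tau$ channel uses, where
\begin{align*}
\log|\mathcal W|=4N(T-N-e)^m\log p.
\end{align*}
By Lemma \ref{Lemma:Emulation}, the symbol error probability is at most some $\eta(P)$ which tends to zero.

To remove these errors, encode each message with its own random outer code, whose symbols are independent and uniform on $\mathcal W$. Averaged over the other codes, each message sees a memoryless channel. By Fano's inequality, its mutual information is at least $(1-\eta)\log|\mathcal W|-1$. The channel coding theorem and a union bound over the messages show that all of them can be sent reliably at any lower rate. By \eqref{Eq:Prime}, each message thus achieves
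\begin{align*}
\frac{2N}{\tau}\cdot\frac{(T-N-e)^m}{T^m+2}
\end{align*}
DoF. Letting $T\to\infty$ gives the following lower bound.

\begin{theorem}
\label{Thm:Lower}
Let $N=\beta L$ for an integer $1\leq\beta\leq K-1$. For almost all directions, the GYC \eqref{Eq:H} satisfies
\begin{align*}
\liminf_{P\to\infty}\frac{C_\Sigma(P)}{\log P}\geq\frac{2NK(K-1)}{K(K-1)+\beta(\beta-1)}.
\end{align*}
This is achieved with equal rates and non-adaptive users.
\end{theorem}

\section{The GYC: An Upper Bound}
\label{Sec:Bound}
The following bound is that of Liu and Tao \cite{LiuTaoICC,LiuTao}, who stated it for generic channels. Since the matrices \eqref{Eq:H} are structured, we give a proof which uses only a rank condition and allows adaptive users.

\begin{theorem}
\label{Thm:Upper}
Let $\vec H_1,\dots,\vec H_K$ be any matrices of rank $L$ with $N$ rows. Let $1\leq\beta\leq K$, and suppose that the column spaces of any $\beta$ of them are linearly independent. Then
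\begin{align*}
C_\Sigma(P)\leq\frac{2NK(K-1)}{K(K-1)+\beta(\beta-1)}\log P+O(1).
\end{align*}
\end{theorem}

\begin{proof}
Split the messages into
\begin{align*}
\mathcal W_0&=\{W_{kj}:j<k,\ k>\beta\},\\
\mathcal W_1&=\{W_{jk}:j<k,\ k>\beta\},\\
\mathcal W_2&=\{W_{jk}:j\neq k,\ j,k\leq\beta\}.
\end{align*}
Write $\vec H_k\vec x_k=\vec J_k\tilde{\vec x}_k$, where the $L$ columns of $\vec J_k$ are a basis of the column space of $\vec H_k$. Complete $[\vec J_1\cdots\vec J_\beta]$ to an invertible $N\times N$ matrix $\boldsymbol\Lambda$. For a small enough $\alpha>0$, we can write $\vec z_r=\boldsymbol\Lambda\boldsymbol\zeta+\boldsymbol\zeta'$, where $\boldsymbol\zeta\sim\mathcal{CN}(\vec 0,\alpha\vec I)$ and $\boldsymbol\zeta'$ is an independent Gaussian vector.

Let $Y$ be the sequence $\tilde{\vec y}(i)=\vec y_r(i)-\boldsymbol\zeta'(i)$. Let $V$ consist of $\mathcal W_0$, the sequence $\boldsymbol\zeta'$, and the noise sequences of all users. Then $V$ is independent of $(\mathcal W_1,\mathcal W_2)$. The pair $(Y,V)$ causally determines the observations of the relay, hence its transmit signal, and hence the observations of all users.

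Consider $k=K,K-1,\dots,\beta+1$ in this order. The messages of $U_k$ for users with smaller indices are in $\mathcal W_0$. Its messages for users with larger indices have been decoded in the earlier steps. Thus the decoder of $U_k$ can be run, and Fano's inequality gives
\begin{align}
\label{Eq:Fano1}
H(\mathcal W_1|Y,V)=o(n).
\end{align}

Now fix $(Y,V,\mathcal W_1)$. This fixes $\vec x_k(i)$ for $k>\beta$. For $k\leq\beta$, it makes $\tilde{\vec x}_k(i)$ a function of $\mathcal M_k=\{W_{kj}:j\leq\beta,\ j\neq k\}$ alone. We have
\begin{align*}
\boldsymbol\Lambda^{-1}\Big(\tilde{\vec y}(i)-\sum_{k>\beta}\vec H_k\vec x_k(i)\Big)=
\begin{bmatrix}\tilde{\vec x}_1(i)\\ \vdots\\ \tilde{\vec x}_\beta(i)\\ \vec 0\end{bmatrix}+\boldsymbol\zeta(i).
\end{align*}
The components of $\boldsymbol\zeta$ are independent, so the likelihood of $\mathcal W_2$ is a product of one function of each $\mathcal M_k$. Hence $\mathcal M_1,\dots,\mathcal M_\beta$ are conditionally independent. For distinct $j,k\leq\beta$, it follows that
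\begin{align}
\label{Eq:Fano2}
H(W_{jk}|Y,V,\mathcal W_1)=H(W_{jk}|Y,V,\mathcal W_1,\mathcal M_k)=o(n).
\end{align}
The last step holds because the conditioning determines everything that $U_k$ uses for decoding.

By \eqref{Eq:Fano1} and \eqref{Eq:Fano2},
\begin{align*}
H(\mathcal W_1,\mathcal W_2)&\leq I(\mathcal W_1,\mathcal W_2;Y|V)+o(n)\\
&\leq h(Y)-n\,h(\boldsymbol\Lambda\boldsymbol\zeta)+o(n)\\
&\leq n\big(N\log P+O(1)\big)+o(n).
\end{align*}
The set $\mathcal W_1\cup\mathcal W_2$ contains $\binom K2+\binom\beta2$ of the $K(K-1)$ messages. Averaging the resulting rate bound over all orderings of the users proves the theorem.
\end{proof}

If the directions are distinct, any $N$ of the vectors $\vec a(\theta_{k\ell})$ are linearly independent. So the rank condition holds for \eqref{Eq:H} whenever $\beta L\leq N$. Moreover, the cut-set bound around each user gives $C_\Sigma(P)\leq KL\log P+O(1)$. Together with Theorem \ref{Thm:Lower}, this yields the main result.

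\begin{theorem}
\label{Thm:Main}
Let $\beta=\min\{\lfloor N/L\rfloor,K-1\}$. If $L$ divides $N$, or if $N\geq(K-1)L$, then for almost all directions the GYC \eqref{Eq:H} has
\begin{align}
\label{Eq:Final}
d_\Sigma=\frac{2\beta L\,K(K-1)}{K(K-1)+\beta(\beta-1)}.
\end{align}
For the other values of $N$ and almost all directions, the right side is achievable and is within $2(L-1)$ DoF of the optimum.
\end{theorem}

\begin{proof}
Apply Theorem \ref{Thm:Lower} to the first $\beta L$ antennas of the array. If $\beta=K-1$, the right side of \eqref{Eq:Final} equals the cut-set bound $KL$. Otherwise, it differs from the bound of Theorem \ref{Thm:Upper} by at most $2(N-\beta L)\leq2(L-1)$, and it equals that bound if $L$ divides $N$.
\end{proof}

\begin{corollary}
\label{Cor:LOS}
Under line-of-sight propagation, for all $K\geq2$, $M\geq1$, $N\geq1$, and almost all directions,
\begin{align*}
d_\Sigma=\begin{cases}\dfrac{2NK(K-1)}{K(K-1)+N(N-1)},&N<K,\\[2mm] K,&N\geq K.\end{cases}
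\end{align*}
\end{corollary}

For fixed $N$, the sum DoF thus approach $2N$, twice the DoF of decode-and-forward, with a loss of order at most $1/K^2$. For $K=2N$ and large $N$, they are about $1.6N$.

\begin{remark}
For $N=\beta L$ with $\beta<K$, no channel which satisfies the rank condition of Theorem \ref{Thm:Upper} has more DoF than a typical channel of the form \eqref{Eq:H}. Any improvement of the Liu--Tao bound for generic channels at these antenna ratios must therefore use more than this rank condition.
\end{remark}

Finally, we show that the lattice signals cannot be replaced by pairwise alignment with beamforming. Let $L=1$ and $\vec a_k=\vec a(\theta_{k1})$. In generalized signal alignment \cite{LiuTao}, extended over $n$ channel uses, $U_j$ sends its $d_{jk}=d_{kj}$ symbols for $U_k$ with an effective beamformer $\vec V_{jk}\in\mathbb C^{n\times d_{jk}}$. The relay applies a matrix $\vec Q\in\mathbb C^{J\times Nn}$, where $J=\sum_{j<k}d_{jk}$. It is required that
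\begin{align}
\label{Eq:GSA}
\vec Q(\vec a_j\otimes\vec V_{jk})=\vec Q(\vec a_k\otimes\vec V_{kj}),\qquad j<k,
\end{align}
and that these blocks together form an invertible $J\times J$ matrix. The scheme then provides at most $2J/n$ DoF.

\begin{proposition}
If $L=1$, $N\geq2$, and the directions are distinct, every such scheme satisfies $2J/n\leq2N-2/N$. For $K\geq N^2$, this is strictly less than the value in Corollary \ref{Cor:LOS}.
\end{proposition}

\begin{proof}
The kernel $\mathcal I\subseteq\mathbb C^N\otimes\mathbb C^n$ of $\vec Q$ has dimension $Nn-J$. Let $\mathcal E\subseteq\mathbb C^n$ be spanned by the $N$ antenna components of the vectors in $\mathcal I$. Then $\dim\mathcal E\leq N(Nn-J)$ and $\mathcal I\subseteq\mathbb C^N\otimes\mathcal E$.

By \eqref{Eq:GSA}, the columns of $\vec a_j\otimes\vec V_{jk}-\vec a_k\otimes\vec V_{kj}$ lie in $\mathcal I$. Since $\vec a_j$ and $\vec a_k$ are linearly independent, the columns of $\vec V_{jk}$ lie in $\mathcal E$. Hence $\vec Q$ maps $\mathbb C^N\otimes\mathcal E$ onto $\mathbb C^J$, with kernel $\mathcal I$. This gives $Nn=N\dim\mathcal E\leq N^2(Nn-J)$, which is the first claim. The second follows from $K(K-1)\geq N^3(N-1)$.
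\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
The sum DoF of the $K$-user line-of-sight Y-channel with a uniform linear array have been determined for all numbers of users and antennas, for almost all directions. The same has been done for $L$ separable paths per user when $L$ divides $N$ or $N\geq(K-1)L$. In these cases, bi-directional communication is optimal, although for $N\geq2L$ no two users share a spatial dimension at the relay. The alignment takes place between polynomials, where the directions of the users can be moved until they meet.

The construction relies on the fact that the array responses lie on a curve, along which two users can be brought together. It does not decide whether the bound \eqref{Eq:Main} is achievable for channels with independent entries. The exact DoF for the remaining values of $N$ when $L\geq2$, and the behavior at finite power, are also left open.

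\end{document}
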